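\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\var}{var}

\title{Removing the exponential penalty from Delayed Acceptance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delayed Acceptance saves computing time by splitting a Metropolis--Hastings ratio into $d$ factors and abandoning a proposal before all of them are known. Banterle, Grazian, Lee and Robert showed that it retains a fraction $c^{d-1}$ of the spectral gap, with a corresponding variance bound, when the factors of uphill moves are at least $c$. We prove that the exponential loss disappears when the factors are read in random order and their running product is tested, a variant suggested by Nutzman. The fraction becomes $1/d$ under no assumption and $(1+c+\dots+c^{d-1})/d$ under the same assumption. It becomes an explicit $\psi(v)\ge(1+\sqrt v/2)^{-2}$, free of $d$, when the centred log-factors have sum of squares at most $v$. All three constants are sharp. Adding a tolerance to the intermediate tests yields any prescribed fraction below one. On a class defined by a second-moment condition, the resulting cost is within a constant factor of the least possible for an exact rule, at every proposal. The main tool is a maximal inequality showing that the Brownian bridge is the worst case among randomly permuted sums.
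\end{abstract}

\noindent{\bf Keywords:} MCMC, early rejection, spectral gap, asymptotic variance, sampling without replacement, Wiener--Hopf factorisation

\section{Introduction}\label{sec:intro}

The running time of a Metropolis--Hastings algorithm is often dominated by its acceptance ratio, which may contain one term per observation, and most of this effort goes into proposals that end up being rejected. Delayed Acceptance \citep{CF,BGLR} tries to recognise such proposals early. For a target $\pi$ and a proposal $q$, the ratio is written as
\begin{equation}\label{eq:fact}
r(x,y)=\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}=\prod_{k=1}^d\rho_k(x,y),
\qquad \rho_k(y,x)=\rho_k(x,y)^{-1}>0 .
\end{equation}
Each factor then faces its own uniform variate, so that the move goes through with probability
$\tilde\alpha=\prod_{k}(1\wedge\rho_k)$ instead of $\alpha=1\wedge r$. We call this the \emph{product rule}.

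The saving has a statistical price. Let $P$ be the Metropolis--Hastings kernel, $\Gap$ the right spectral gap and $\var(f,\cdot)$ the asymptotic variance of ergodic averages. We say that a kernel $\Pi$ \emph{retains the fraction $\varrho$} when, for all $f\in L^2(\pi)$,
\begin{equation}\label{eq:retain}
\Gap(\Pi)\ge\varrho\Gap(P),\qquad
\var(f,\Pi)\le(\varrho^{-1}-1)\var_\pi(f)+\varrho^{-1}\var(f,P).
\end{equation}
The main result of \citet[Proposition 1]{BGLR} is that the product rule retains $c^{d-1}$ if every factor is at least $c$ whenever $r\ge1$. Their Proposition 2 obtains $c^2$ for any factorisation by clipping the factors. The clipped algorithm, however, evaluates at least $cd$ factors on average at every proposal, so this guarantee never certifies a gain over $P$.

Later comparisons have kept the product rule. \citet{SL} give much weaker conditions under which a two-stage kernel inherits a spectral gap. \citet[Theorem 2.1]{Cornish} replace $c^{d-1}$ with the exact infimum of $\tilde\alpha/\alpha$ over a region, outside which they revert to Metropolis--Hastings. The obstacle to going further with many factors is the identity
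\begin{equation}\label{eq:l1}
\frac{\tilde\alpha}{\alpha}=\exp\Big\{-\frac12\Big(\sum_{k=1}^d|\log\rho_k|-|\log r|\Big)\Big\}.
\end{equation}
A posterior based on $d$ observations, explored at its own scale, typically has log-factors of both signs and of size $d^{-1/2}$. The loss \eqref{eq:l1} is then exponential in $\sqrt d$. The constant $c^{d-1}$ is moreover attained (Section~\ref{sec:sharp}), so it can only be improved by modifying the rule.

The modification studied here reads the factors in random order and compares their running product with a single uniform variate. The idea is due to Philip Nutzman and is recorded in \citet[Section 4.2]{BGLR}. It is stated there that the rule is reversible and that its acceptance rate stabilises as $d$ grows, but no bound is given. We add an optional tolerance to the intermediate tests and prove the following values of $\varrho$, where $\bar V=\sum_k(\log\rho_k-d^{-1}\log r)^2$.

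\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Assumption & Product rule & Propositions \ref{prop:main} and \ref{prop:tol}\\ \hline
none & no positive constant & $1/d$\\ \hline
$\rho_k\ge c$ when $r\ge1$ & $c^{d-1}$ & $(1+c+\dots+c^{d-1})/d$\\ \hline
$\bar V\le v$ & can be $e^{-\sqrt{vd}/2}$ & $\psi(v)\ge(1+\sqrt v/2)^{-2}$\\ \hline
$\bar V\le$ a known function of $(x,y)$ & no positive constant & any $\varrho<1$, with tolerance\\ \hline
\end{tabular}
\end{center}

Since $P$ itself has $\varrho=1$, such bounds matter only if early rejection survives. We show that it does, and that it is close to the best achievable. No exact rule that rejects the proposal $\rho_1=\dots=\rho_d=c$ as quickly as the product rule can beat the second line of the table. With a tolerance, the number of factors read is of optimal order at every proposal of a second-moment class. The method keeps two limitations: an accepted move requires all $d$ factors, and a random order suits factors of comparable cost.

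The paper proceeds as follows. Section~\ref{sec:conv} validates the scheme, proves the comparisons and shows that they are sharp. Section~\ref{sec:opt} treats the computing cost and the scale of the proposal. Section~\ref{sec:others} discusses neighbouring methods, Section~\ref{sec:ex} gives two statistical examples, and Section~\ref{sec:concl} lists what remains open.

\section{Validation and convergence of cumulative Delayed Acceptance}\label{sec:conv}

\subsection{The general scheme}

Throughout, $\pi$ and $q(x,\cdot)$ are densities with respect to a common measure on $\mathsf X$, and $P$ is $\pi$-irreducible and aperiodic. The factorisation \eqref{eq:fact} holds at every pair $(x,y)$ that can be proposed, and only such pairs are considered. A pair is \emph{uphill} if $r(x,y)\ge1$. Dropping the arguments $(x,y)$, we write
\[
\ell_k=\log\rho_k,\qquad z=\sum_{k=1}^d\ell_k=\log r,\qquad
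V=\sum_{k=1}^d\ell_k^2,\qquad \bar V=V-\frac{z^2}{d}.
\]
For a uniformly distributed permutation $\sigma$ of $\{1,\dots,d\}$, let
\[
S_0=0,\qquad S_k=\ell_{\sigma(1)}+\dots+\ell_{\sigma(k)},\qquad A=-\min_{0\le k\le d}S_k .
\]
A \emph{tolerance} is a symmetric measurable function $h:\mathsf X^2\to[0,\infty)$. The choice $h\equiv0$ below is Nutzman's rule.

\begin{algo}[Cumulative Delayed Acceptance]\label{alg}
From the current state $x$:
\begin{enumerate}
\item Draw independently $Y\sim q(x,\cdot)$, $U\sim\mathcal U(0,1)$ and $\sigma$.
\item For $k=1,\dots,d$, evaluate $\rho_{\sigma(k)}(x,Y)$, and return $x$ at once if $S_k\le\log U-h(x,Y)$.
\item Return $Y$ if $S_d>\log U$, and $x$ otherwise.
\end{enumerate}
\end{algo}

The permutation can be drawn one entry at a time. We denote by $\hat P$ the resulting kernel and by $N$ the number of factors evaluated. The acceptance probability is
\begin{equation}\label{eq:ahat}
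\hat\alpha(x,y)=\E\big[1\wedge r\wedge e^{h-A}\big],
\end{equation}
the expectation being over $\sigma$. It increases with $h$. As $A\ge\max(0,-z)$, it equals $\E[e^{-A}]$ when $h=0$.

\subsection{Validation}

\begin{lem}\label{lem:rev}
The kernel $\hat P$ is $\pi$-reversible, the ratio $\hat\alpha/\alpha$ is symmetric in $(x,y)$, and $\tilde\alpha\le\hat\alpha\le\alpha$.
\end{lem}

\begin{proof}
Read the factors of the move from $y$ to $x$ in the order $\sigma(d),\dots,\sigma(1)$, which is again uniform. The partial sums are $S_{d-k}-z$, with minimum $-A-z$. Hence
\[
\hat\alpha(y,x)=\E\big[1\wedge r^{-1}\wedge r^{-1}e^{h-A}\big]=\hat\alpha(x,y)/r(x,y).
\]
This is detailed balance. Since $\alpha$ obeys the same relation, $\hat\alpha/\alpha$ is symmetric. The inequalities follow from \eqref{eq:ahat} and $A\le\sum_k\max(0,-\ell_k)=-\log\tilde\alpha$.
\end{proof}

In particular $\hat P$ dominates the product kernel in the order of \citet{Peskun} and \citet{Tierney}. Every lower bound on the gap and every upper bound on the variance known for the product rule therefore holds for $\hat P$.

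\begin{remark}
By \citet[Theorem 2.2]{Spitzer}, $A$ has the law of $\sum_C\max(0,-\sum_{k\in C}\ell_k)$, where $C$ runs over the cycles of a uniform permutation. For $h\equiv0$ this gives
$\hat\alpha=\E\prod_C\big(1\wedge\prod_{k\in C}\rho_k\big)$.
Thus $\hat P$ is exactly the original Delayed Acceptance kernel, applied after a random merging of the factors. The proofs below do not use this fact.
\end{remark}

\subsection{A maximal inequality for permuted sums}

We need the probability that $A$ is small, possibly much smaller than $\sqrt V$. Moment inequalities for permuted sums, such as Garsia's \citep[see][]{PS}, give no information in that range. The next lemma does. Its tools are classical: the Wiener--Hopf factorisation and the resulting expression of a variance through ladder heights \citep[Chapters XII and XVIII]{Feller}. For independent steps, these yield the bound of \citet{Kingman} on the expected maximum. Here we apply them to a fixed finite population, keeping track of the signs of coefficients. We are not aware of an earlier statement of the result.

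\begin{lem}\label{lem:max}
Let $\ell\in\R^d$ satisfy $z\ge0$ and $V>0$, and put $W=2A(A+z)/V$. Then
\begin{equation}\label{eq:key}
\E[W\wedge w]\le\PP(W<w)\qquad\text{for all }w>0 .
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] $\PP(A\ge b)\le V/\{V+2b(b+z)\}$ for all $b>0$;
\item[(ii)] $\E g(W)\le\E g(\xi)$ for every continuous, nondecreasing, concave $g:[0,\infty)\to\R$, where $\xi$ is exponential with mean one.
\end{enumerate}
\end{lem}

For a Brownian bridge from $0$ to $z$ with quadratic variation $V$, the variable $W$ is exactly exponential. Part (ii) therefore identifies this bridge as the worst case.

\begin{proof}
\emph{Step 1: words.}
A \emph{word} $u=(i_1,\dots,i_n)$ is a possibly empty sequence of distinct elements of $\{1,\dots,d\}$. Its walk is $s_0=0$, $s_j=\ell_{i_1}+\dots+\ell_{i_j}$, and we set
\[
S(u)=s_n,\qquad A(u)=-\min_{0\le j\le n}s_j,\qquad B(u)=S(u)+A(u).
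\]
Call $u$ \emph{descending} if $s_n<s_j$ for all $j<n$, and \emph{ascending} if $s_n\ge s_j$ for all $j<n$. The empty word is both.

Cut a word at the first time its walk is minimal, and reverse the second piece. This is a bijection $u\mapsto(u_-,u_+)$ from words onto pairs made of a descending and an ascending word with no common letter. It satisfies
\begin{equation}\label{eq:cut}
A(u)=|S(u_-)|,\qquad B(u)=S(u_+).
\end{equation}

A \emph{descending block} is a nonempty word with $s_j\ge0$ for $0<j<n$ and $s_n<0$. An \emph{ascending block} is a nonempty word with $s_j<0$ for $0<j<n$ and $s_n\ge0$. Cutting at successive strict minima shows that the descending words are exactly the concatenations of descending blocks with disjoint letters, and that the decomposition is unique. Cutting at successive weak maxima shows the same for ascending words.

\emph{Step 2: factorisation.}
We work in the commutative ring $\R[t_1,\dots,t_d]/(t_1^2,\dots,t_d^2)$ and write $t^u=t_{i_1}\cdots t_{i_n}$. A product $t^ut^{u'}$ vanishes when the two words share a letter. Write $F\succeq F'$ if all coefficients of $F-F'$ on square-free monomials are nonnegative. This order is preserved under multiplication by an element $\succeq0$. Let $[F]$ be the coefficient of $t_1\cdots t_d$ in $F$.

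For real $\theta$, let $M(\theta)=\sum_ie^{\theta\ell_i}t_i$. Let $H_-(\theta)$ and $H_+(\theta)$ be the sums of $e^{\theta S(u)}t^u$ over descending and ascending blocks. These three elements are nilpotent. The sums of $e^{\theta S(u)}t^u$ over all words, descending words and ascending words are respectively $(1-M)^{-1}$, $(1-H_-)^{-1}$ and $(1-H_+)^{-1}$. By the bijection of Step 1 the first is the product of the other two, so
\[
1-M(\theta)=\{1-H_-(\theta)\}\{1-H_+(\theta)\}.
\]
Set
\[
G_\pm=\{1-H_\pm(0)\}^{-1},\qquad m_\pm=\pm H_\pm'(0),\qquad D=M''(0)=\sum_i\ell_i^2t_i .
\]
Here $m_\pm$ and $H''_\pm(0)$ are the sums of $|S(u)|t^u$ and $S(u)^2t^u$ over blocks. Like $G_\pm$, they are $\succeq0$. Differentiate the factorisation twice at $\theta=0$ and multiply by $G_-G_+$ to obtain
\begin{equation}\label{eq:WH}
DG_-G_+=2m_-m_+G_-G_++H_-''(0)G_-+H_+''(0)G_+\;\succeq\;2\,m_-G_-\,m_+G_+ .
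\end{equation}

\emph{Step 3: truncation.}
For $b>0$, let $G_-^b$ be the sum of $t^u$ over descending words with $|S(u)|<b$. Define $G_+^b$ in the same way from ascending words.

The product $G_-^bm_-G_-$ enumerates descending words with one marked block. The marked block starts at a level of absolute value less than $b$ and is weighted by its height. The absolute levels reached at the ends of successive blocks are nondecreasing. Hence the heights of the blocks of $u$ that can be marked add up to at least $|S(u)|\wedge b$. The same holds for ascending words, so
\begin{equation}\label{eq:wald}
G_-^bm_-G_-\succeq\sum_{u\text{ descending}}(|S(u)|\wedge b)\,t^u,\qquad
G_+^bm_+G_+\succeq\sum_{u\text{ ascending}}(S(u)\wedge b)\,t^u .
\end{equation}

\emph{Step 4: counting.}
Fix $b>0$ and a letter $i$. Every permutation is uniquely a concatenation $u\,i\,u'$. The minimum of its partial sums up to the end of $u$ is $-A(u)$, and the minimum of the later ones is $z-B(u')$. Thus $A<b$ if and only if $A(u)<b$ and $B(u')<b+z$.

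By \eqref{eq:cut}, the words with $A(u)<b$ have generating sum $G_-^bG_+$, and those with $B(u')<b+z$ have generating sum $G_-G_+^{b+z}$. For every $i$, therefore,
\[
d!\,\PP(A<b)=\big[G_-^b\,G_+\,t_i\,G_-\,G_+^{b+z}\big].
\]
Multiply by $\ell_i^2$ and sum over $i$. Using \eqref{eq:WH}, then \eqref{eq:wald} and \eqref{eq:cut}, we get
\begin{align*}
d!\,V\,\PP(A<b)&=\big[G_-^b\,DG_-G_+\,G_+^{b+z}\big]\\
&\ge2\big[(G_-^bm_-G_-)(G_+^{b+z}m_+G_+)\big]\\
&\ge2\,d!\;\E\big[(A\wedge b)\{(A+z)\wedge(b+z)\}\big].
\end{align*}
The map $a\mapsto 2a(a+z)/V$ is an increasing bijection of $[0,\infty)$. With $w=2b(b+z)/V$, the last display is thus \eqref{eq:key}.

\emph{Step 5: consequences.}
From \eqref{eq:key}, $w\PP(W\ge w)\le1-\PP(W\ge w)$, which is (i).

The function $K(w)=\E[W\wedge w]$ is Lipschitz with $K(0)=0$, and almost everywhere $K'(w)=\PP(W\ge w)\le1-K(w)$. Hence $e^w\{1-K(w)\}$ is nondecreasing, and
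\[
\E[W\wedge w]\le1-e^{-w}=\E[\xi\wedge w].
\]
Letting $w\to\infty$ also gives $\E W\le\E\xi$. Any $g$ as in (ii) can be written
$g(s)=g(0)+\gamma s+\int_{(0,\infty)}(s\wedge w)\,\nu(\dd w)$
with $\gamma\ge0$ and a nonnegative measure $\nu$. Part (ii) follows.
\end{proof}

\subsection{Comparisons of the kernels $P$ and $\hat P$}

As in \citet{BGLR}, bounds on acceptance probabilities are turned into \eqref{eq:retain} through the Dirichlet form
$\mathcal E_\Pi(f)=\frac12\int\pi(\dd x)\Pi(x,\dd y)\{f(x)-f(y)\}^2$.

\begin{lem}[\citealp{ALV}; Lemma 3 in \citealp{BGLR}]\label{lem:alv}
Let $\Pi$ be $\pi$-reversible, $\pi$-irreducible and aperiodic, and let $\varrho>0$. If $\mathcal E_\Pi(f)\ge\varrho\,\mathcal E_P(f)$ for all $f\in L^2(\pi)$, then $\Pi$ retains the fraction $\varrho$.
\end{lem}

The first of the next two conditions is that of \citet{BGLR}. The second restricts only the spread of the log-factors about their mean.

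\begin{condition}\label{c:one}
For some $c\in(0,1]$, every uphill pair satisfies $\min_k\rho_k(x,y)\ge c$.
\end{condition}

\begin{condition}\label{c:two}
For some $v<\infty$, every pair satisfies $\bar V(x,y)\le v$.
\end{condition}

For $v>0$ and $z\ge0$, define
\[
\Psi(v,z)=1-\int_0^\infty e^{-a-2a(a+z)/v}\,\dd a,\qquad
\psi(v)=\Psi(v,0)=1-\frac{\sqrt v}{2}\,\frac{\Phi(-\sqrt v/2)}{\varphi(\sqrt v/2)},
\]
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Set $\Psi(0,z)=\psi(0)=1$. We can now state the main result.

\begin{prop}\label{prop:main}
For every tolerance, including $h\equiv0$, and at every pair,
\begin{equation}\label{eq:point}
\hat\alpha\ge\alpha\,\max\big\{1/d,\ \Psi(V,|z|),\ \psi(\bar V)\big\}.
\end{equation}
Moreover $\hat P$ retains the fraction
\begin{enumerate}
\item[(a)] $\varrho=1/d$, for every factorisation;
\item[(b)] $\varrho=(1+c+\dots+c^{d-1})/d$, under Condition~\ref{c:one};
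\item[(c)] $\varrho=\psi(v)\ge(1+\sqrt v/2)^{-2}$, under Condition~\ref{c:two}, whatever the value of $d$.
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:rev} it is enough to bound $\hat\alpha/\alpha$ at uphill pairs. There $z\ge0$, $\alpha=1$ and $\hat\alpha\ge\E[e^{-A}]$.

We first use the cycle lemma argument of \citet{DM}. Fix an ordering and repeat it periodically, so that $S_{k+d}=S_k+z$. If $k_*$ minimises $S_k$ over $0\le k<d$, then $S_k\ge S_{k_*}$ for all $k\ge0$. The rotation that starts just after position $k_*$ therefore has $A=0$. A uniform rotation of a uniform permutation is uniform, so $\E[e^{-A}]\ge1/d$.

Now assume Condition~\ref{c:one} and consider the rotation that starts $j$ places earlier, for $0\le j<d$. Its first $j$ partial sums are at least $j\log c$. Each later one is the $j$th plus a nonnegative quantity. Hence $e^{-A}\ge c^j$ for this rotation, and
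$\E[e^{-A}]\ge(1+c+\dots+c^{d-1})/d$.

Next, suppose $V>0$, since otherwise $A=0$. We have $A=a(W)$ with $a(w)=\{(z^2+2Vw)^{1/2}-z\}/2$. The function $g(w)=1-e^{-a(w)}$ is a composition of continuous, increasing, concave functions. Also $\PP\{a(\xi)>s\}=e^{-2s(s+z)/V}$. Lemma~\ref{lem:max}(ii) gives
\[
1-\E[e^{-A}]\le\E\big[1-e^{-a(\xi)}\big]=\int_0^\infty e^{-s}\,\PP\{a(\xi)>s\}\,\dd s=1-\Psi(V,z).
\]
Replacing each $\ell_k$ by $\ell_k-z/d$ lowers all partial sums, so it can only increase $A$. The new vector has sum zero and sum of squares $\bar V$, whence $\E[e^{-A}]\ge\psi(\bar V)$. This proves \eqref{eq:point}.

The function $\psi$ is decreasing. With $\kappa=\sqrt v/2$, the inequality $e^{-s^2/2}\le(1+s)e^{-s}$ for $s\ge0$ gives
\[
1-\psi(v)=\kappa\int_0^\infty e^{-\kappa s-s^2/2}\,\dd s
\le\kappa\int_0^\infty(1+s)e^{-(1+\kappa)s}\,\dd s=1-(1+\kappa)^{-2}.
\]

In each of the three cases we have shown that $\varrho\alpha\le\hat\alpha\le\alpha$ at all pairs. Therefore $\hat P(x,\cdot)\ge\varrho P(x,\cdot)$. It follows that $\hat P$ is $\pi$-irreducible and aperiodic and that $\mathcal E_{\hat P}\ge\varrho\,\mathcal E_P$. Lemma~\ref{lem:alv} applies.
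\end{proof}

The constant in (b) is the average of $1,c,\dots,c^{d-1}$, whereas the earlier constant is the smallest of these numbers. Part (c) replaces the sum of absolute values in \eqref{eq:l1} with a sum of squares, and the exponential decay with $\psi(v)\sim4/v$. By (a), $\hat P$ has a right spectral gap whenever $P$ has one. For the product rule this can fail already with $d=2$ (\citealp[Proposition 3]{BGLR}; \citealp[Proposition 1]{SL}).

\subsection{Modification for a prescribed constant}

A tolerance brings the constant as close to one as desired and allows $\bar V$ to be unbounded.

\begin{prop}\label{prop:tol}
At every pair with $h>0$,
\begin{equation}\label{eq:tol}
\hat\alpha\ge\alpha\,\max\Big\{\frac{2h(h+|z|)}{V+2h(h+|z|)},\ \frac{2h^2}{\bar V+2h^2}\Big\}.
\end{equation}
In particular, suppose that $\bar V(x,y)\le v(x,y)$ for a finite symmetric function $v$, and let $\varrho\in(0,1)$. With $h=[\varrho v/\{2(1-\varrho)\}]^{1/2}$, the kernel $\hat P$ retains the fraction $\varrho$.
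\end{prop}

\begin{proof}
At an uphill pair, \eqref{eq:ahat} gives $\hat\alpha\ge\PP(A<h)$. Apply Lemma~\ref{lem:max}(i) to $\ell$, and to its centred version as in the previous proof; a zero vector has $A=0$. This yields \eqref{eq:tol}, which extends to all pairs by symmetry.

For the stated tolerance, $\hat\alpha\ge\varrho\alpha$ where $v>0$. Where $v=0$, we have $\hat\alpha=\alpha$ by \eqref{eq:point}. Lemma~\ref{lem:alv} applies as before.
\end{proof}

The function $v$ is needed only for the guarantee. If it is misspecified, the chain still targets $\pi$ and Proposition~\ref{prop:main} still holds.

\subsection{Counter-examples: the constants cannot be increased}\label{sec:sharp}

We use the invariance principle for sampling without replacement (\citealp{Rosen}; \citealp[Theorem 24.1]{Bill}). After centring and scaling it reads as follows.

\medskip\noindent(IP) \emph{If vectors $\ell\in\R^d$ satisfy $\max_k|\ell_k|\to0$, $V\to\lambda^2>0$ and $z\to z_0$ as $d\to\infty$, then $(S_{\lfloor dt\rfloor})_{0\le t\le1}$ converges weakly to $(\lambda\beta^\circ_t+z_0t)_{0\le t\le1}$, where $\beta^\circ$ is a standard Brownian bridge.}
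\medskip

Given $\ell\in\R^d$ with $z\ge0$, take $\mathsf X=\{0,1\}$, $q\equiv1/2$, $\pi(1)/\pi(0)=e^z$ and $\rho_k(0,1)=e^{\ell_k}$. Let $h\equiv0$. Then
\[
\hat P=\hat\alpha(0,1)P+\{1-\hat\alpha(0,1)\}I,
\]
so the largest fraction retained is exactly $\hat\alpha(0,1)$. For the product rule it is likewise $\tilde\alpha(0,1)$.

Take first $\ell=(\log c,\dots,\log c,L)$ with $L>(d-1)\log(1/c)$. Condition~\ref{c:one} holds. If $L$ is read in position $j+1$ then $e^{-A}=c^j$, so
\[
\hat\alpha(0,1)=(1+c+\dots+c^{d-1})/d,\qquad\tilde\alpha(0,1)=c^{d-1}.
\]
Thus (b) is attained for all $c$ and $d$, and so is the bound of \citet{BGLR}. Letting $c\to0$ shows that (a) is sharp.

Take next $d$ even, with half of the $\ell_k$ equal to $\sqrt{v/d}$ and half equal to $-\sqrt{v/d}$. Condition~\ref{c:two} holds. By (IP) and the law of the minimum of a Brownian bridge, $\PP(A>a)\to e^{-2a^2/v}$. Hence
\[
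\hat\alpha(0,1)\to\psi(v),\qquad\tilde\alpha(0,1)=e^{-\sqrt{vd}/2}\to0 .
\]
So $\psi(v)$ is the best constant valid for all $d$, and the product rule admits no such constant.

\section{Optimisation}\label{sec:opt}

We now count evaluations, charging one unit per factor, so that an iteration of $P$ costs $d$.

\subsection{Cost of a rejection}

\begin{lem}\label{lem:cost}
At a pair with $z=-\zeta<0$, Algorithm~\ref{alg} satisfies
\[
\E N\le4d\Big(\frac{1+h}{\zeta}+\frac{V}{\zeta^2}\Big)
=4+4d\Big(\frac{1+h}{\zeta}+\frac{\bar V}{\zeta^2}\Big).
\]
\end{lem}

\begin{proof}
The argument is Wald's, with the overshoot controlled by a second moment in the spirit of \citet{Lorden}. Condition on $U$ and put $b=h-\log U>0$. Then $N$ is the first $k$ with $S_k\le-b$, or $d$ if there is none. We show that the conditional mean of $N$ is at most $4d(b/\zeta+V/\zeta^2)$. This is clear if $b>\zeta/2$, so let $b\le\zeta/2$.

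Write $\Delta_k=S_{k-1}-S_k$. For $0\le k<d$, the event $\{N>k\}$ depends on the first $k$ draws and implies $S_k>-b$. Given these draws, and on this event, $\Delta_{k+1}$ has mean
\[
\frac{\zeta+S_k}{d-k}\ge\frac{\zeta}{2(d-k)}
\]
and second moment at most $V/(d-k)$. With $\Lambda=\sum_{k=0}^{d-1}\PP(N>k)/(d-k)$, we obtain
\[
\E[-S_N]\ge\zeta\Lambda/2,\qquad \E[\Delta_N^2]\le\E\sum_{k=1}^N\Delta_k^2\le V\Lambda .
\]
Since $-S_N\le b+|\Delta_N|$,
\[
\zeta\Lambda/2\le b+\sqrt{V\Lambda}\le b+\zeta\Lambda/4+V/\zeta .
\]
Hence $\E N\le d\Lambda\le4d(b/\zeta+V/\zeta^2)$. Averaging over $U$ replaces $b$ with $1+h$.
\end{proof}

\subsection{Optimality among exact rules}

Fix a pair $(x,y)$. A \emph{rule} is any randomised procedure that reads entries of $\ell\in\R^d$ one at a time, in a possibly adaptive order, and then accepts or rejects. It has no other access to $\ell$. We call it \emph{exact} if its acceptance probability is at most $e^z$ for every $\ell\in\R^d$. This is necessary for detailed balance to hold for all factorisations. The product rule, its clipped version and Algorithm~\ref{alg} are exact.

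For $g\ge1$, define
\[
\mathcal C_g=\{\ell\in\R^d: V\le g(g+|z|)\},\qquad N_*(\ell)=\frac{dg}{\max(g,-z)}.
\]
This class allows $V$ to grow in proportion to $|z|$. That is the usual behaviour of likelihood factors at a distant proposal, where both are of the order of the sample size.

\begin{prop}\label{prop:lower}
Let $\varrho\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $c\in(0,1)$. Suppose that an exact rule accepts with probability at least $\varrho$ every $\ell$ with $z\ge0$ and $\min_k\ell_k\ge\log c$. Then it reads on average at least $\varrho d$ entries of $\ell^\circ=(\log c,\dots,\log c)$.
\item[(b)] Suppose that an exact rule accepts with probability at least $\varrho$ every $\ell\in\mathcal C_g$ with $z\ge0$. Then it reads on average at least $\varrho N_*(\ell)/42$ entries of \emph{every} $\ell\in\mathcal C_g$.
\item[(c)] Let $\kappa=\max[1,\varrho/\{2(1-\varrho)\}]$. Algorithm~\ref{alg} with $h=\kappa g$ meets the requirement of (b), and $\E N\le4(\kappa+3)N_*(\ell)$ for every $\ell\in\mathcal C_g$.
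\end{enumerate}
\end{prop}

\begin{proof}
An exact rule almost surely reads every entry before accepting. Otherwise, for some $\ell$ and $j$, it would accept with positive probability without reading $\ell_j$. That probability does not depend on $\ell_j$, and letting $\ell_j\to-\infty$ contradicts exactness.

Let $\ell'$ agree with $\ell$ outside a nonempty set $J$. Runs on $\ell$ and $\ell'$ with the same random numbers coincide until an index in $J$ is requested. Therefore
\begin{equation}\label{eq:couple}
\PP(\ell'\text{ is accepted})\le\PP(\text{the run on }\ell\text{ reads an entry in }J).
\end{equation}

(a) Apply \eqref{eq:couple} to $\ell^\circ$ with $J=\{j\}$ and $\ell'_j$ large. Each entry of $\ell^\circ$ is then read with probability at least $\varrho$. Sum over $j$.

(b) If $z\ge0$, all $d$ entries are read with probability at least $\varrho$. Suppose $z<0$, and set
\[
\eta=\max(g,-z),\qquad m=\lceil41\eta/g\rceil\le42\eta/g .
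\]
Then $V\le2g\eta$. It suffices to show that the mean number $\bar n$ of entries read is at least $\varrho d/m$.

If $m>d$, apply \eqref{eq:couple} with $\ell'=0\in\mathcal C_g$ and $J=\{1,\dots,d\}$. This gives $\bar n\ge\varrho\ge\varrho d/m$.

If $m\le d$, take any set $J$ of size $m$, and form $\ell'$ by adding $(8\eta-z)/m\le9\eta/m$ to each entry in $J$. The sum of $\ell'$ is $8\eta$. Its sum of squares is at most
\[
2V+162\eta^2/m\le4g\eta+4g\eta\le g(g+8\eta),
\]
so $\ell'\in\mathcal C_g$. Averaging \eqref{eq:couple} over a uniform $J$ gives $\varrho\le m\bar n/d$.

(c) On $\mathcal C_g$ we have $2h(h+|z|)\ge2\kappa V$. By \eqref{eq:tol}, $\hat\alpha/\alpha\ge2\kappa/(1+2\kappa)\ge\varrho$. If $-z\le g$, then $\E N\le d=N_*(\ell)$. If $\zeta=-z>g$, then $V\le2g\zeta$, and Lemma~\ref{lem:cost} gives
\[
\E N\le4d(1+\kappa g+2g)/\zeta\le4(\kappa+3)N_*(\ell).\qedhere
\]
\end{proof}

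On $\ell^\circ$, the product rule and Algorithm~\ref{alg} with $h=0$ both read $1+c+\dots+c^{d-1}$ factors on average. By (a), the constant of Proposition~\ref{prop:main}(b) is thus exactly the best one available at that cost, among all exact rules. By (b) and (c), the cost of retaining a fixed fraction on $\mathcal C_g$ is of order $N_*(\ell)$, uniformly in $d$, $g$ and $\ell$.

\subsection{Scaling the proposal}

The scaling analyses of \citet[Section 3.1]{BGLR} and \citet{STG} concern two stages and a cheap surrogate target. Here there is no surrogate and the number of stages grows. Consider a sequence of problems indexed by $d$, with $X\sim\pi$, $Y\sim q(X,\cdot)$ and $h\equiv0$. For some $\lambda>0$, assume the following.

\medskip\noindent(H1) $\max_k|\ell_k(X,Y)|\to0$ and $V(X,Y)\to\lambda^2$ in probability.

\smallskip\noindent(H2) $z(X,Y)$ converges in law to $\mathcal N(-\lambda^2/2,\lambda^2)$.

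\begin{prop}\label{prop:scale}
Let $F(u)=(2+u/2)\Phi(-\sqrt u/2)-\sqrt u\,\varphi(\sqrt u/2)$. Under (H1) and (H2),
\[
\E\hat\alpha(X,Y)\to F(\lambda^2),\qquad
\frac{\E N}{d}\to\frac1{\lambda^2}\int_0^{\lambda^2}F(u)\,\dd u,\qquad
\E\tilde\alpha(X,Y)\to0 .
\]
\end{prop}

\begin{proof}
By Skorokhod's representation we may assume that the convergences in (H1) and (H2) are almost sure, and apply (IP) conditionally on $\ell$. Averaging the bridge over its Gaussian endpoint shows that $S_{\lfloor dt\rfloor}$ converges weakly to $\lambda\beta_t-\lambda^2t/2$, where $\beta$ is a Brownian motion. Now
\[
\E\hat\alpha=\E\exp\Big(\min_{s\le1}S_{\lfloor ds\rfloor}\Big),\qquad
\frac{\E N}{d}=\int_0^1\E\exp\Big(\min_{s\le t}S_{\lfloor ds\rfloor}\Big)\dd t .
\]
Both functionals are bounded and continuous for the uniform norm. By Brownian scaling, it remains to check that $\E\exp\{\min_{s\le u}(\beta_s-s/2)\}=F(u)$. The reflection formula gives this expectation as
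\[
\int_0^\infty e^{-b}\Big\{\Phi\Big(\frac{b-u/2}{\sqrt u}\Big)-e^{b}\,\Phi\Big(\frac{-b-u/2}{\sqrt u}\Big)\Big\}\dd b
=2\Phi(-a)-2a\{\varphi(a)-a\Phi(-a)\},
\]
where $a=\sqrt u/2$. This equals $F(u)$. The last limit follows from \eqref{eq:l1}, because $\sum_k|\ell_k|\ge V/\max_k|\ell_k|\to\infty$ while $z$ converges.
\end{proof}

As an illustration, take the Gaussian case of \citet{RGG}. Here $\pi=\mathcal N(0,I_d)$ and $Y=X+\lambda Z/\sqrt d$ with $Z\sim\mathcal N(0,I_d)$, and we use one factor per coordinate. Then $\ell_k=-\lambda X_kZ_k/\sqrt d-\lambda^2Z_k^2/(2d)$, so (H1) and (H2) hold, and $\|Y-X\|^2\to\lambda^2$ in $L^1$. The expected squared jump divided by the relative cost $\E N/d$ converges to
\[
\mathbf{Eff}(\lambda)=\frac{\lambda^4F(\lambda^2)}{2-4\{a(1+a^2)\varphi(a)+(1-2a^2-a^4)\Phi(-a)\}},\qquad a=\lambda/2 .
\]
The denominator is $\int_0^{\lambda^2}F$, as differentiation confirms. At $\lambda=2.8$, near the numerical maximum, the acceptance rate is $0.059$, the relative cost is $0.217$ and $\mathbf{Eff}\approx2.12$. The corresponding quantity for Metropolis--Hastings is $2\lambda^2\Phi(-\lambda/2)$, whose maximum is about $1.33$. In this cost model, Algorithm~\ref{alg} improves on the optimally scaled random walk by a factor of about $1.6$.

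\section{Relation with other methods}\label{sec:others}

\subsection{Clipping and mixing}

\citet[Section 2.4]{BGLR} confine the first $d-1$ factors to $[c^{1/(d-1)},c^{-1/(d-1)}]$ and put the remainder in the last one. Their constant $c^2$ can be raised to $c$, because at an uphill pair the clipped factors give
\[
\tilde\alpha=\min\Big\{\prod_{k<d}(1\wedge\rho_k),\ r\prod_{k<d}(1\vee\rho_k)^{-1}\Big\}\ge c .
\]
But every proposal, however poor, reaches the last stage with probability at least $c$. Mixing in a plain Metropolis--Hastings step with probability $c$ has the same guarantee and the same drawback. In both cases the guaranteed fraction is at most the relative cost. Proposition~\ref{prop:tol} and Lemma~\ref{lem:cost} allow the first to stay near one while the second tends to zero.

\subsection{Subsampling}

\citet{KCW} and \citet{BDH} also read the data in random order and stop through a sequential test. They allow early acceptance, at the price of a biased invariant law.

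The algorithms of \citet{Cornish}, \citet{ZCD} and \citet{PNS} preserve $\pi$ and can accept without reading every factor. With good control variates they can be far cheaper than any rule considered here. They require a known bound on each individual log-factor, and their validity depends on those bounds, so Proposition~\ref{prop:lower} does not cover them. Within that setting, \citet{ZCD} prove a spectral gap comparison and a lower bound on the batch size, which are the closest precedents for Propositions~\ref{prop:tol} and~\ref{prop:lower}. Algorithm~\ref{alg} is valid without any bound, and its guarantees involve only a sum of squares.

\section{Examples}\label{sec:ex}

\subsection{Logistic regression}

Consider $d$ responses $o_k\in\{0,1\}$ with covariates $w_k\in\R^p$. The $k$th log-likelihood term, $o_kw_k^\top x-\log(1+e^{w_k^\top x})$, is a $1$-Lipschitz function of $w_k^\top x$. Let $\rho_k$ be the $k$th likelihood ratio times the $d$th root of the prior and proposal ratios. A term common to all $\ell_k$ does not affect $\bar V$, so
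\[
\bar V(x,y)\le v(x,y):=\sum_{k=1}^d\{w_k^\top(y-x)\}^2 .
\]
By Proposition~\ref{prop:tol}, the tolerance $h=\sqrt v$ retains the fraction $2/3$. This holds for every sample size and design, and for every prior and proposal satisfying the standing assumptions. Once $\sum_kw_kw_k^\top$ is stored, the cost of computing $h$ does not depend on $d$. If the proposal is confined to $v(x,y)\le s^2$, then $h\equiv0$ already retains $(1+s/2)^{-2}$.

\subsection{Normal model with proposals from the prior}

In this example the guaranteed gain is unbounded. Let $o_1,\dots,o_d\in\R^p$, with $p\ge2$, be modelled as $\mathcal N(x,I_p)$. Suppose that $\sum_ko_k=0$ and that the eigenvalues of $d^{-1}\sum_ko_ko_k^\top$ are at most one. The prior is uniform on the unit ball and also serves as an independent proposal. With one factor per observation,
\[
z=-\frac d2(\|y\|^2-\|x\|^2),\qquad \bar V\le d\|y-x\|^2 .
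\]
The tolerance $h=\sqrt d\,\|y-x\|$ therefore retains the fraction $2/3$.

Suppose that $\|y\|\ge2\|x\|$ and $s:=\sqrt d\,\|y\|\ge1$. Then $-z\ge3s^2/8$, $h\le3s/2$ and $\bar V\le h^2$. Lemma~\ref{lem:cost} gives
\[
\E N\le4+4d\Big(\frac{20}{3s}+\frac{16}{s^2}\Big)\le4+\frac{91\sqrt d}{\|y\|}.
\]
At stationarity $\E\|X\|^2\le p/d$, and $\PP(\|Y\|<t)\le t^2$ for all $t>0$. The remaining pairs thus have probability at most $(4p+1)/d$, and each costs at most $d$. Since $\E\|Y\|^{-1}=p/(p-1)\le2$, the mean cost of an iteration is at most $182\sqrt d+4p+5$. Hence
\[
\frac{\Gap(\hat P)}{\E N}\ \ge\ \frac{2d}{3(182\sqrt d+4p+5)}\cdot\frac{\Gap(P)}{d}.
\]
For fixed $p$, the spectral gap per factor evaluated improves on that of $P$ by at least a constant multiple of $\sqrt d$.

\section{Conclusion}\label{sec:concl}

The exponential constant in the comparison of \citet{BGLR} comes from testing each factor separately. Testing the running product in random order replaces it with sharp constants that are never below $1/d$, and that do not depend on $d$ under a second-moment condition. With a tolerance, any fixed fraction is retained on the classes $\mathcal C_g$ at a cost of optimal order.

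Two questions are left open. We have not determined the optimal trade-off when the factors have very unequal costs. Nor have we found the best stopping boundary in the limit of Proposition~\ref{prop:scale}, where the factor $1.6$ is only a lower bound on what early rejection can achieve.

\begin{thebibliography}{99}

\bibitem[Andrieu et al.(2018)]{ALV}
Andrieu, C., Lee, A. and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli} 24, 842--872.

\bibitem[Banterle et al.(2015)]{BGLR}
Banterle, M., Grazian, C., Lee, A. and Robert, C.~P. (2015). Accelerating Metropolis--Hastings algorithms by Delayed Acceptance. arXiv:1503.00996.

\bibitem[Bardenet et al.(2014)]{BDH}
Bardenet, R., Doucet, A. and Holmes, C. (2014). Towards scaling up Markov chain Monte Carlo: an adaptive subsampling approach. \emph{Proc. ICML}.

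\bibitem[Billingsley(1968)]{Bill}
Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.

\bibitem[Christen and Fox(2005)]{CF}
Christen, J.~A. and Fox, C. (2005). Markov chain Monte Carlo using an approximation. \emph{J. Comput. Graph. Statist.} 14, 795--810.

\bibitem[Cornish et al.(2019)]{Cornish}
Cornish, R., Vanetti, P., Bouchard-C\^ot\'e, A., Deligiannidis, G. and Doucet, A. (2019). Scalable Metropolis--Hastings for exact Bayesian inference with large datasets. \emph{Proc. ICML}. arXiv:1901.09881.

\bibitem[Dvoretzky and Motzkin(1947)]{DM}
Dvoretzky, A. and Motzkin, T. (1947). A problem of arrangements. \emph{Duke Math. J.} 14, 305--313.

\bibitem[Feller(1971)]{Feller}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem[Kingman(1962)]{Kingman}
Kingman, J.~F.~C. (1962). Some inequalities for the queue GI/G/1. \emph{Biometrika} 49, 315--324.

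\bibitem[Korattikara et al.(2014)]{KCW}
Korattikara, A., Chen, Y. and Welling, M. (2014). Austerity in MCMC land: cutting the Metropolis--Hastings budget. \emph{Proc. ICML}.

\bibitem[Lorden(1970)]{Lorden}
Lorden, G. (1970). On excess over the boundary. \emph{Ann. Math. Statist.} 41, 520--527.

\bibitem[Peskun(1973)]{Peskun}
Peskun, P.~H. (1973). Optimum Monte-Carlo sampling using Markov chains. \emph{Biometrika} 60, 607--612.

\bibitem[Pozdnyakov and Steele(2012)]{PS}
Pozdnyakov, V. and Steele, J.~M. (2012). A systematic martingale construction with applications to permutation inequalities. arXiv:1210.7503.

\bibitem[Prado et al.(2024)]{PNS}
Prado, E., Nemeth, C. and Sherlock, C. (2024). Metropolis--Hastings with scalable subsampling. arXiv:2407.19602, revised 2026.

\bibitem[Roberts et al.(1997)]{RGG}
Roberts, G.~O., Gelman, A. and Gilks, W.~R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.} 7, 110--120.

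\bibitem[Ros\'en(1964)]{Rosen}
Ros\'en, B. (1964). Limit theorems for sampling from finite populations. \emph{Ark. Mat.} 5, 383--424.

\bibitem[Sherlock and Lee(2017)]{SL}
Sherlock, C. and Lee, A. (2017). Variance bounding of delayed-acceptance kernels. arXiv:1706.02142.

\bibitem[Sherlock et al.(2021)]{STG}
Sherlock, C., Thiery, A.~H. and Golightly, A. (2021). Efficiency of delayed-acceptance random walk Metropolis algorithms. \emph{Ann. Statist.} 49, 2972--2990.

\bibitem[Spitzer(1956)]{Spitzer}
Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 323--339.

\bibitem[Tierney(1998)]{Tierney}
Tierney, L. (1998). A note on Metropolis--Hastings kernels for general state spaces. \emph{Ann. Appl. Probab.} 8, 1--9.

\bibitem[Zhang et al.(2020)]{ZCD}
Zhang, R., Cooper, A.~F. and De~Sa, C. (2020). Asymptotically optimal exact minibatch Metropolis--Hastings. \emph{Advances in Neural Information Processing Systems} 33.

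\end{thebibliography}
\end{document}
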